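\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\Vr}{\widetilde V^r}
\newcommand{\Vc}{\widetilde V^c}
\newcommand{\Reg}{\mathcal R_{\mathcal C}(T)}

\title{A Short Proof of the Regret Bound for\\ Contextual Bandits with Stage-wise Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the regret bound of Pacchiano, Ghavamzadeh and Bartlett for LC-LUCB, an algorithm for linear contextual bandits with an unknown linear constraint in every round. Earlier proofs mix the optimal action with a safe action and estimate the mixing weight. We show that the weight is not needed: optimism follows from evaluating one affine function at the two ends of a segment. The resulting analysis takes about a page and yields all that the published argument does. That argument does not quite reach the constant and the confidence level stated in the theorem. With one more lemma we obtain both, in every dimension $d\ge3$, provided the regularizer is at least the squared norm of the actions. The statement is false without a condition on the regularizer, and it is false for $d=1$. For $d=2$, where the algorithm is unsafe, we obtain it up to a factor $\sqrt2$. Finally, we derive the companion bound for constraints in expectation.
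\end{abstract}

\noindent{\bf Keywords:} contextual bandits, linear bandits, constraints, safety, optimism

\section{Introduction}

In a \emph{linear contextual bandit}, an agent repeatedly picks a vector from a changing set and receives a noisy reward whose mean is linear in that vector \citep{dani,abbasi}. An \emph{upper confidence bound} (UCB) algorithm picks the vector with the largest plausible reward. Its analysis rests on \emph{optimism}: the value it assigns to its own choice is at least the true optimal reward.

Under a \emph{stage-wise constraint}, each action also has an unknown linear cost, which must stay below a threshold in every round \citep{amani,moradipari}. The agent may then play only those actions that it can certify as safe. The optimal action need not be among them, so optimism is no longer automatic. The LC-LUCB algorithm of \citet{pgb} restores it by enlarging the reward confidence set by a factor $\alpha_r$. Their main theorem (Section~4.2 of their paper) states that, with probability at least $1-\delta$, the regret satisfies
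\begin{equation}\label{eq:main}
\Reg\le\alpha_r\,\beta_T(\delta,d)\sqrt{2Td\log\Big(1+\frac{TL^2}{\lambda}\Big)},
\qquad \alpha_r=1+\frac{2(1-r_0)}{\tau-c_0}.
\end{equation}
Here $\tau$ is the threshold, $r_0$ and $c_0$ are the reward and cost of a known safe action, and $\beta_T(\delta,d)$ is the usual confidence radius.

This paper gives a simpler proof of that theorem, for the same algorithm. We fix the setting in Section~\ref{sec:setting} and compare with earlier proofs in Section~\ref{sec:related}. We recall the algorithm in Section~\ref{sec:alg} and give the short analysis in Section~\ref{sec:analysis}. In Section~\ref{sec:constant} we go beyond the published argument and reach the exact constant and probability in~\eqref{eq:main}. Section~\ref{sec:expectation} treats constraints in expectation, and Appendix~\ref{app:examples} explains our conditions on $d$ and $\lambda$.

\section{Problem Formulation}\label{sec:setting}

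{\bf Notation.} We write $[T]=\{1,\dots,T\}$, $\|x\|$ for the Euclidean norm, $\|x\|_A=\sqrt{x^\top Ax}$, and $[x,y]$ for the segment joining $x$ and $y$.

The mean reward and cost of $x\in\mathbb R^d$ are $r(x)=\langle x,\theta_*\rangle$ and $c(x)=\langle x,\mu_*\rangle$, where $\theta_*$ and $\mu_*$ are unknown. In round $t\in[T]$ the agent sees a set $\mathcal A_t\subset\mathbb R^d$, plays $X_t\in\mathcal A_t$, and observes $R_t=r(X_t)+\xi^r_t$ and $C_t=c(X_t)+\xi^c_t$. An action is \emph{safe} if $c(x)\le\tau$, where $\tau$ is known. If $x_t^*$ is a safe action of largest reward in $\mathcal A_t$, the regret is
\[
\Reg=\sum_{t=1}^T\big(r(x_t^*)-r(X_t)\big).
\]
We use the assumptions of \citet{pgb} and, like them, take the maxima that define $x_t^*$ and $X_t$ to be attained.

\begin{assumption}[noise]\label{ass:noise}
For some filtration $(\mathcal H_t)$, the set $\mathcal A_t$ and the action $X_t$ are $\mathcal H_{t-1}$-measurable. Each $\xi\in\{\xi_t^r,\xi_t^c\}$ is $\mathcal H_t$-measurable and satisfies $\mathbb E[e^{s\xi}\mid\mathcal H_{t-1}]\le e^{s^2R^2/2}$ for all $s\in\mathbb R$.
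\end{assumption}

\begin{assumption}[boundedness]\label{ass:bounded}
For known $S,L>0$, we have $\|\theta_*\|,\|\mu_*\|\le S$, and every $x\in\mathcal A_t$ satisfies $\|x\|\le L$ and $r(x),c(x)\in[0,1]$.
\end{assumption}

\begin{assumption}[safe action, star-convexity]\label{ass:safe}
The agent knows an action $x_0$, its reward $r_0$, and its cost $c_0<\tau$. For every $t$ we have $x_0\in\mathcal A_t$, and $[x_0,x]\subset\mathcal A_t$ whenever $x\in\mathcal A_t$.
\end{assumption}

\begin{definition}[hardness ratio]
We set $\kappa=(1-r_0)/(\tau-c_0)\ge0$, so that $\alpha_r=1+2\kappa$.
\end{definition}

\section{Related Work}\label{sec:related}

The algorithm, the enlarged reward confidence set, and the choice of $\alpha_r$ are due to \citet{pgbj,pgb}. The idea of moving the optimal action toward the safe one appears in those papers and in \citet{moradipari}, and we keep it. The proof in \citet{pgb} solves for the largest feasible mixing weight and bounds it below by a rational function of the uncertainty at $x_t^*$. It converts cost uncertainty into reward uncertainty by inverting a block matrix, and then substitutes both estimates into the optimistic reward.

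The closest other analysis we know is that of \citet{hutchinson}. They treat the same selection rule when the safe action is the origin, so that no projection arises. They also bound a scaling factor, and their regret bound has the prefactor $\alpha_r+1$ for their choice of $\alpha_r$. The algorithms proposed by them and by \citet{gangrade} scale a candidate action back to safety. Those analyses measure uncertainty at the scaled action, as ours does, but use it to control the scaling factor. \citet{dragazis} analyze a related model with one-dimensional actions.

Our affine function is the Lagrangian of the constrained problem. The ratio $\kappa$ is the classical bound on a Lagrange multiplier under Slater's condition, familiar in constrained reinforcement learning \citep{efroni,ding}. We use no duality theorem, and $\mathcal A_t$ need not be convex.

Our two auxiliary lemmas are variants of known tools. Lemma~\ref{lem:potential} is the elliptical potential lemma \citep{dani,abbasi} with the regularizer halved; see \citet{carpentier} for another refinement. Lemma~\ref{lem:martingale} combines the recursion for online ridge regression \citep{azoury,zhdanov} with the Gaussian integral behind the method of mixtures \citep{abbasi}. Concentration bounds have been derived from online regression before, for example by \citet{dani}, \citet{jun} and \citet{chen}.

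\subsection{Summary of the Results}

Our main contribution is the proof of optimism in Lemma~\ref{lem:optimism}. The table shows what it replaces.

\begin{center}
\begin{tabular}{lll}
\toprule
Step & \citet{pgb} & This paper\\
\midrule
Pessimistic cost & closed form with a pseudo-inverse & definition only\\
Cost vs.\ reward uncertainty & block matrix inversion & Cauchy--Schwarz\\
Mixing weight & solved for, then bounded & not needed\\
Optimism & inequality between rational functions & two endpoint values\\
\bottomrule
\end{tabular}
\end{center}

The published argument establishes slightly less than~\eqref{eq:main}. It bounds the distance from the optimistic parameter to $\theta_*$ by $\alpha_r\beta_t$, whereas the triangle inequality gives $(\alpha_r+1)\beta_t$, as in \citet{pgbj}. It omits a union bound over the two confidence sets. It also uses a potential bound under the condition $\lambda\ge1$ whatever the value of $L$. We use the scale-invariant form of that condition, $\lambda\ge L^2$. With $\lambda=1$ and large $L$, the bound~\eqref{eq:main} is false.

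Theorem~\ref{thm:short} proves, in every dimension, what the corrected argument gives. Theorem~\ref{thm:main} proves~\eqref{eq:main} exactly as stated for $d\ge3$. In lower dimensions the confidence radii of the algorithm are too small: the claim is false for $d=1$, and the algorithm is unsafe for $d=2$. The regret claim alone might still hold for $d=2$. There we prove it when $\kappa\ge3/2$, and otherwise fall short by a factor of at most $\sqrt2$.

\section{Constraints that Hold with High Probability}

\subsection{Algorithm}\label{sec:alg}

The agent knows that $\mu_*$ lies in the affine space $H=\{\mu:\langle x_0,\mu\rangle=c_0\}$. Let $d'=\dim H$, which is $d-1$ unless $x_0=0$. Fix $\lambda>0$ and $\delta\in(0,1)$, let $\Sigma_t=\lambda I+\sum_{s<t}X_sX_s^\top$, and define the ridge estimates
\[
\widehat\theta_t=\argmin_{\theta\in\mathbb R^d}\sum_{s<t}(R_s-\langle X_s,\theta\rangle)^2+\lambda\|\theta\|^2,
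\qquad
\widehat\mu_t=\argmin_{\mu\in H}\sum_{s<t}(C_s-\langle X_s,\mu\rangle)^2+\lambda\|\mu\|^2.
\]
The confidence radii are $\beta_t=\beta_t(\delta,d)$ and $\beta'_t=\beta_t(\delta,d')$,\footnote{\citet{pgb} write $d-1$ for $d'$ even when $x_0=0$. Lemma~\ref{lem:optimism} and Theorem~\ref{thm:main} use only $0\le\beta'_t\le\beta_t$, so they hold under either convention.} where
\[
\beta_t(\delta,n)=R\sqrt{n\log\frac{1+(t-1)L^2/\lambda}{\delta}}+\sqrt\lambda\,S.
\]
The \emph{optimistic reward} and the \emph{pessimistic cost} of $x$ are
\[
\Vr_t(x)=\langle x,\widehat\theta_t\rangle+\alpha_r\beta_t\|x\|_{\Sigma_t^{-1}},
\qquad
\Vc_t(x)=\max\big\{\langle x,\mu\rangle:\ \mu\in H,\ \|\mu-\widehat\mu_t\|_{\Sigma_t}\le\beta'_t\big\},
\]
and LC-LUCB plays
\begin{equation}\label{eq:rule}
X_t\in\argmax\big\{\Vr_t(x):\ x\in\mathcal A_t,\ \Vc_t(x)\le\tau\big\}.
\end{equation}

This is the algorithm of \citet{pgb} with $\alpha_c=1$, written without projections. To see this, let $P$ be the orthogonal projection onto $x_0^\perp$ and let $\mu_0=(I-P)\mu_*$, a known vector. Then $H=\mu_0+x_0^\perp$, and $\widehat\mu_t-\mu_0$ is the ordinary ridge estimate of $P\mu_*$ in $x_0^\perp$, with features $PX_s$ and noise $\xi_s^c$. Its Gram matrix $P\Sigma_tP$ defines the same norm on $x_0^\perp$ as $\Sigma_t$. Hence any statement about the reward regression applies also to the cost regression, in dimension $d'$. One such statement is the following standard bound, which is also the case $w=0$ of Lemma~\ref{lem:martingale} below, combined with Ville's inequality.

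\begin{theorem}[\citealp{abbasi}, Theorem~2]\label{thm:ellipsoid}
Under Assumptions~\ref{ass:noise} and~\ref{ass:bounded}, for any $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$ and for all $t$,
\[
\|\widehat\theta_t-\theta_*\|_{\Sigma_t}\le R\sqrt{\log\det(\Sigma_t/\lambda)+2\log(1/\varepsilon)}+\sqrt\lambda\,S.
\]
\end{theorem}

In dimension $n$ the log-determinant is at most $n\log(1+(t-1)L^2/\lambda)$, so the radius $\beta_t(\delta,n)$ is valid with $\varepsilon=\delta^{n/2}$. The event
\[
\mathcal E=\big\{\|\widehat\theta_t-\theta_*\|_{\Sigma_t}\le\beta_t\ \text{ and }\ \|\widehat\mu_t-\mu_*\|_{\Sigma_t}\le\beta'_t\ \text{ for all }t\in[T]\big\}
\]
therefore has probability at least $1-\delta^{d/2}-\delta^{d'/2}$. Its second half alone gives $c(X_t)\le\Vc_t(X_t)\le\tau$. For $d\ge3$, it follows that $\mathbb P(\mathcal E)\ge1-2\delta$, and that all actions are safe with probability at least $1-\delta$.

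\subsection{Regret Analysis}\label{sec:analysis}

Let $u_t=\|X_t\|^2_{\Sigma_t^{-1}}$, and let $p_t=\langle X_t,\widehat\theta_t-\theta_*\rangle$ be the prediction error. Adding and subtracting $\Vr_t(X_t)$ gives
\begin{equation}\label{eq:split}
\Reg=\underbrace{\sum_{t=1}^T\big(r(x_t^*)-\Vr_t(X_t)\big)}_{\mathrm{(I)}}
+\underbrace{\sum_{t=1}^T\big(\alpha_r\beta_t\sqrt{u_t}+p_t\big)}_{\mathrm{(II)}}.
\end{equation}

\paragraph{Bounding (II).} On $\mathcal E$ we have $p_t\le\beta_t\sqrt{u_t}$. With $U=\sum_{t=1}^Tu_t$, Cauchy--Schwarz then gives
\begin{equation}\label{eq:II}
\mathrm{(II)}\le(\alpha_r+1)\beta_T\sqrt{TU}.
\end{equation}

\begin{lemma}[potential]\label{lem:potential}
If $\lambda\ge L^2$, then $U\le d\log\big(1+2TL^2/(d\lambda)\big)$.
\end{lemma}

\begin{proof}
Let $B_t=\Sigma_t-\frac\lambda2I$. Since $X_tX_t^\top\preceq\lambda I$, we have $u_t\le1$ and $0\prec B_t\preceq\Sigma_t-\frac12X_tX_t^\top$. By the Sherman--Morrison formula,
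\[
\frac{\det B_{t+1}}{\det B_t}=1+\|X_t\|^2_{B_t^{-1}}\ge1+\frac{u_t}{1-u_t/2}=\frac{1+u_t/2}{1-u_t/2}\ge e^{u_t}.
\]
Multiply over $t$, and use $\det B_1=(\lambda/2)^d$ and $\det B_{T+1}\le(\operatorname{tr}B_{T+1}/d)^d\le(\lambda/2+TL^2/d)^d$.
\end{proof}

\paragraph{Bounding (I).} This is the only step in which the constraint plays a role. The point is that the algorithm overestimates the reward of any action by at least $\kappa$ times as much as it overestimates the cost.

\begin{lemma}[optimism]\label{lem:optimism}
Fix $t$, and let $a=\|\widehat\theta_t-\theta_*\|_{\Sigma_t}$ and $b=\|\widehat\mu_t-\mu_*\|_{\Sigma_t}$. If $a+\kappa b\le(1+\kappa)\beta_t$, as is the case on $\mathcal E$, then $\Vr_t(X_t)\ge r(x_t^*)$.
\end{lemma}

\begin{proof}
Every $\mu$ in the definition of $\Vc_t$ has $\|\mu-\mu_*\|_{\Sigma_t}\le\beta_t+b$. So for all $x$, by Cauchy--Schwarz, the hypothesis, and Cauchy--Schwarz again,
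\begin{equation}\label{eq:surplus}
\Vr_t(x)-r(x)\ \ge\ (\alpha_r\beta_t-a)\|x\|_{\Sigma_t^{-1}}\ \ge\ \kappa(\beta_t+b)\|x\|_{\Sigma_t^{-1}}\ \ge\ \kappa\,\big|\Vc_t(x)-c(x)\big|.
\end{equation}
If $\Vc_t(x_t^*)\le\tau$, then $\Vr_t(X_t)\ge\Vr_t(x_t^*)\ge r(x_t^*)$. Otherwise, since $\Vc_t$ is continuous and $\Vc_t(x_0)=c_0<\tau$, some $z\in[x_0,x_t^*]\subset\mathcal A_t$ has $\Vc_t(z)=\tau$. By~\eqref{eq:rule} and~\eqref{eq:surplus},
\[
\Vr_t(X_t)\ \ge\ \Vr_t(z)\ \ge\ r(z)+\kappa\big(\tau-c(z)\big).
\]
The affine function $r+\kappa(\tau-c)$ equals $1$ at $x_0$ and is at least $r(x_t^*)$ at $x_t^*$. As $r(x_t^*)\le1$, it is at least $r(x_t^*)$ on the whole segment, and in particular at $z$.
\end{proof}

\begin{theorem}[regret on the confidence event]\label{thm:short}
Let $\lambda\ge L^2$. On $\mathcal E$, LC-LUCB satisfies
\[
\Reg\le(\alpha_r+1)\,\beta_T\sqrt{Td\log\Big(1+\frac{2TL^2}{d\lambda}\Big)}.
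\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:optimism} gives $\mathrm{(I)}\le0$, and~\eqref{eq:II} and Lemma~\ref{lem:potential} bound (II).
\end{proof}

From now on we abbreviate $\ell=d\log(1+TL^2/\lambda)$, so that~\eqref{eq:main} reads $\Reg\le\alpha_r\beta_T\sqrt{2T\ell}$.

\begin{remark}[comparison with the published bound]
The bound of Theorem~\ref{thm:short} is at most $(\alpha_r+1)\beta_T\sqrt{2T\ell}$, which is what the published argument yields on $\mathcal E$. For $d\ge2$ it is at most $(\alpha_r+1)\beta_T\sqrt{T\ell}$, so it already gives~\eqref{eq:main} on $\mathcal E$ whenever $\kappa\ge1/\sqrt2$. For arbitrary $\lambda>0$, we can instead cap the regret of each round at $1$ and use $\sum_t\min\{1,u_t\}\le2\sum_t\log(1+u_t)\le2\ell$. This gives $\Reg\le\max\{1,(\alpha_r+1)\beta_T\}\sqrt{2T\ell}$ on $\mathcal E$.
\end{remark}

\subsection{The Stated Constant and Confidence Level}\label{sec:constant}

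Two losses separate Theorem~\ref{thm:short} from~\eqref{eq:main}, and the published argument has both. The extra $1$ in $\alpha_r+1$ comes from bounding each $p_t$ separately, and the extra $\delta$ comes from a union bound. The next lemma removes them together. It controls the prediction errors in aggregate, and it can be averaged over the two regressions.

\begin{lemma}\label{lem:martingale}
Fix $w\in[0,1)$ and let $Z_t=\|\widehat\theta_t-\theta_*\|^2_{\Sigma_t}$. Define\footnote{We take $R>0$. If $R=0$, then~\eqref{eq:recursion} gives $Q_t\le\lambda S^2$ almost surely, which is all that is used below.}
\[
Q_t=Z_t+\sum_{s<t}\frac{w\,p_s^2}{1+wu_s},
\qquad
M_t=\exp\Big\{\frac{1-w}{2R^2}\Big(Q_t-\lambda S^2-R^2\log\det\frac{\Sigma_t}{\lambda}\Big)\Big\}.
\]
Then $M_1\le1$ and $\mathbb E[M_{t+1}\mid\mathcal H_{t-1}]\le M_t$.
\end{lemma}

\begin{proof}
The first claim holds because $Q_1=\lambda\|\theta_*\|^2$. For the second, rescale so that $R=1$, put $\eta=1-w$, write $u,p,\xi$ for $u_t,p_t,\xi_t^r$, and condition on $\mathcal H_{t-1}$. We have $Z_t=\|\sum_{s<t}\xi^r_sX_s-\lambda\theta_*\|^2_{\Sigma_t^{-1}}$, so the Sherman--Morrison formula gives
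\begin{equation}\label{eq:recursion}
Z_{t+1}-Z_t=2p\xi+u\xi^2-\frac{(p+u\xi)^2}{1+u}=\frac{u\xi^2+2p\xi-p^2}{1+u}.
\end{equation}
Let $G$ be an independent Gaussian with mean $m=\eta p/(1+u)$ and variance $v=\eta u/(1+u)<1$. By Assumption~\ref{ass:noise},
\[
\mathbb E\,e^{m\xi+v\xi^2/2}=\mathbb E\,e^{G\xi}\le\mathbb E\,e^{G^2/2}=(1-v)^{-1/2}\exp\Big(\frac{m^2}{2(1-v)}\Big).
\]
Since $1-v=(1+wu)/(1+u)$, multiplying by $e^{-\eta p^2/(2(1+u))}$ yields
\[
\mathbb E\,e^{\eta(Z_{t+1}-Z_t)/2}\le\sqrt{\frac{1+u}{1+wu}}\,\exp\Big(-\frac\eta2\cdot\frac{wp^2}{1+wu}\Big).
\]
As $1+wu\ge(1+u)^w$, the square root is at most $(1+u)^{\eta/2}=(\det\Sigma_{t+1}/\det\Sigma_t)^{\eta/2}$.
\end{proof}

\begin{theorem}[regret bound for LC-LUCB]\label{thm:main}
Let $d\ge3$, $\lambda\ge L^2$ and $\delta\in(0,1)$. Under Assumptions~\ref{ass:noise}--\ref{ass:safe}, with probability at least $1-\delta$,
\[
\Reg\le\alpha_r\,\beta_T(\delta,d)\sqrt{2Td\log\Big(1+\frac{TL^2}{\lambda}\Big)}.
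\]
\end{theorem}

\begin{proof}
Let $\sigma=\sqrt\lambda S$ and $N_t=\beta_t-\sigma$. Take $w=5/7$ if $\sigma\ge\frac25\beta_T$, and $w=1/3$ otherwise.

\emph{The event.} Let $Q'_t,M'_t$ be the analogues of $Q_t,M_t$ for the cost regression. By Ville's inequality, with probability at least $1-\delta$ the nonnegative supermartingale $(M_t+\kappa M'_t)/(1+\kappa)$ never exceeds $1/\delta$. On this event, convexity of the exponential gives, for all $t\in[T]$,
\begin{equation}\label{eq:event}
\frac{Q_t+\kappa Q'_t}{1+\kappa}\ \le\ \sigma^2+R^2d\log\Big(1+\frac{(t-1)L^2}{\lambda}\Big)+\frac{2R^2}{1-w}\log\frac1\delta\ \le\ \beta_t^2.
\end{equation}
To check the last step, recall that $d\ge3$. If $w=1/3$, the middle expression is at most $\sigma^2+N_t^2$. If $w=5/7$, it is at most $\sigma^2+\frac73N_t^2\le(\sigma+N_t)^2$, because then $N_t\le\frac32\sigma$.

\emph{The regret.} By convexity of the square,~\eqref{eq:event} implies the hypothesis of Lemma~\ref{lem:optimism}, so $\mathrm{(I)}\le0$. Since $p_T^2\le u_TZ_T$, it also implies
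\[
\sum_{t=1}^T\frac{p_t^2}{1/w+u_t}\le Q_T\le(1+\kappa)\beta_T^2\le\alpha_r^2\beta_T^2.
\]
Applying Cauchy--Schwarz to both parts of (II) in~\eqref{eq:split}, we obtain
\begin{equation}\label{eq:sharp}
\Reg\le\alpha_r\beta_T\sqrt T\,\Big(\sqrt U+\sqrt{1/w+U/T}\Big).
\end{equation}

\emph{The constants.} Let $y=TL^2/\lambda\le T$. No round has regret above $LS$, so $\Reg\le\sigma\sqrt{Ty}$, and we may assume $y>2(\beta_T/\sigma)^2\ell$. The increasing function $y/\log(1+y)$ then exceeds $6(\beta_T/\sigma)^2\ge6$, so $y>17$. By Lemma~\ref{lem:potential},
\[
\ell-U\ge3\log\frac{1+y}{1+2y/3}\ge3\log\frac{54}{37}>1,
\qquad\text{and hence}\qquad
\frac UT\le\frac\ell y<\frac{\sigma^2}{2\beta_T^2}.
\]
Thus the bracket in~\eqref{eq:sharp} is at most $\sqrt{2\ell}$ provided that
\[
\frac1w+\frac{\sigma^2}{2\beta_T^2}\le g(\ell):=\big(\sqrt{2\ell}-\sqrt{\ell-1}\big)^2.
\]
The function $g$ increases on $[2,\infty)$. If $w=5/7$, the left side is at most $1.9$, while $\ell>3\log18>8.6$ and $g(8.6)>1.93$. If $w=1/3$, the left side is at most $3.08$. In that case $y/\log(1+y)>37.5$, so $y>190$ and $\ell>15.7$, and $g(15.7)>3.13$.
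\end{proof}

\begin{remark}[dimension two]\label{rem:two}
For $d=2$, inequality~\eqref{eq:event} holds with $w=0$. It gives $\mathrm{(I)}\le0$ and $p_t\le\sqrt{1+\kappa}\,\beta_t\sqrt{u_t}$. So if $\lambda\ge L^2$, then with probability at least $1-\delta$,
\[
\Reg\le\big(\alpha_r+\sqrt{1+\kappa}\big)\beta_T\sqrt{T\ell}.
\]
This implies~\eqref{eq:main} when $\kappa\ge3/2$, and it never exceeds the bound in~\eqref{eq:main} by more than a factor $\sqrt2$.
\end{remark}

\section{Constraints that Hold in Expectation}\label{sec:expectation}

\citet{pgb} also consider an agent that draws $X_t$ from a distribution $\pi_t$ on $\mathcal A_t$, where only the mean $\bar X_t$ of $\pi_t$ has to be safe. The set $\mathcal A_t$ still contains $x_0$ but need not be star-convex. Their algorithm OPLB chooses $\bar X_t$ by applying~\eqref{eq:rule} to the convex hull of $\mathcal A_t$; see also \citet{afsharrad} for this description. The regret is $\mathcal R_\Pi(T)=\sum_t(r(\bar x_t^*)-r(\bar X_t))$, where $\bar x_t^*$ is the best safe point of the hull. Their bound for OPLB follows from the same optimism lemma.

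\begin{theorem}[regret bound for OPLB]
Let $d\ge3$ and $\lambda\ge L^2$. With probability at least $1-2\delta$,
\[
\mathcal R_\Pi(T)\le(\alpha_r+1)\beta_T\Big(\frac{2L}{\sqrt\lambda}\sqrt{2T\log(1/\delta)}+\sqrt{2T\ell}\Big).
\]
\end{theorem}

\begin{proof}
We may assume $\delta\le1/2$. Lemma~\ref{lem:optimism} does not depend on how past actions were chosen, so it applies to the convex hull and to $\bar X_t$. On $\mathcal E$ we get
\[
\mathcal R_\Pi(T)\le(\alpha_r+1)\beta_T\sum_{t=1}^T\big(D_t+\sqrt{u_t}\big),\qquad D_t=\|\bar X_t\|_{\Sigma_t^{-1}}-\|X_t\|_{\Sigma_t^{-1}}.
\]
Lemma~\ref{lem:potential} gives $\sum_t\sqrt{u_t}\le\sqrt{T\ell}$. We have $|D_t|\le L/\sqrt\lambda$, and by Jensen's inequality $D_t$ has nonpositive mean given everything that precedes the draw of $X_t$. By the Azuma--Hoeffding inequality, $\sum_tD_t\le(2L/\sqrt\lambda)\sqrt{2T\log(1/\delta)}$ except with probability $\delta^4$. The total failure probability is at most $\delta^{3/2}+\delta+\delta^4\le2\delta$.
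\end{proof}

\section{Conclusions}

The enlarged reward bonus of LC-LUCB pays for its pessimism about cost at the exchange rate $\kappa$. Wherever the pessimistic constraint is tight, the optimistic reward therefore dominates the true Lagrangian. The Lagrangian is affine, so it only needs to be checked at the safe action and at the optimal one. This replaces the constraint-specific part of the analyses of both LC-LUCB and OPLB. The rest is ridge regression, where one supermartingale also gives the stated constant and confidence level. We leave open whether that constant is valid when $d=2$ and $\kappa<3/2$.

\appendix

\section{The Conditions on $\lambda$ and $d$}\label{app:examples}

In all three examples $\tau=1/2$ and $\lambda=1$, and $e_1,e_2$ are standard basis vectors.

\paragraph{The condition $\lambda\ge1$ does not suffice.} Fix any $d$ and $\delta$. Let $T=1$, $R=S=1/L$, $x_0=0$, $\mathcal A_1=[0,Le_1]$, $\theta_*=e_1/L$ and $\mu_*=0$. Then $\Vc_1(x)\ge\|x\|/L$, so $r(X_1)\le1/2$ and the regret is at least $1/2$. The right side of~\eqref{eq:main} is $O(\sqrt{\log L}/L)$, which tends to $0$ as $L\to\infty$.

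\medskip
For the other two examples, let $R=S=L=1$ and $T=\lceil\log^2(1/\delta)\rceil$, and let $\delta\to0$. Put $\rho=\beta_T(\delta,1)=(1+o(1))\sqrt{\log(1/\delta)}$. A centered Gaussian $W$ of variance $2$ satisfies
\begin{equation}\label{eq:tail}
\mathbb P\big(W<-2-\sqrt3\,\rho\big)=\delta^{3/4+o(1)},
\end{equation}
which is much larger than $\delta$.

\paragraph{The regret bound fails for $d=1$.} Let $x_0=\theta_*=1$ and $\mu_*=0$, so that $\alpha_r=1$ and $\Vc_t\equiv0$. Let $\mathcal A_1=\mathcal A_2=\{1\}$ and $\mathcal A_t=[0,1]$ for $t\ge3$, with independent standard Gaussian reward noise. Then $\Sigma_3=3$ and $\widehat\theta_3=(2+W)/3$, where $W=\xi_1^r+\xi_2^r$. On the event in~\eqref{eq:tail} we have $\widehat\theta_3+\beta_t/\sqrt3<0$ for all $t\le T$. The algorithm then plays $0$ from round $3$ on and learns nothing more. Its regret is $T-2$, whereas the right side of~\eqref{eq:main} is $O(T^{3/4}\sqrt{\log T})$.

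\paragraph{The algorithm is unsafe for $d=2$.} Let $h=\sqrt{2/(T-1)}$, $x_0=he_1/3$, $\theta_*=0$ and $\mu_*=e_2$. Let the reward noise be zero and the cost noise be independent standard Gaussian. Take $\mathcal A_t=[x_0,he_2]$ for $t<T$ and $\mathcal A_T=[x_0,e_2]$. Write $\gamma_t=(t-1)h^2\le2$ and $W_t=h\sum_{s<t}\xi_s^c$. As long as only $he_2$ has been played,
\[
\Sigma_t=\operatorname{diag}(1,1+\gamma_t),\qquad
\Vc_t(e_2)=\frac{\gamma_t+W_t}{1+\gamma_t}+\frac{\beta'_t}{\sqrt{1+\gamma_t}}.
\]
Since $\widehat\theta_t=0$, the algorithm maximizes $\|x\|_{\Sigma_t^{-1}}$. The unique maximizer over $\mathcal A_t$ is the endpoint other than $x_0$, so this endpoint is played whenever its pessimistic cost is at most $\tau$.

Except with probability $2Te^{-(T-1)/128}=o(\delta)$, we have $|W_t|\le1/(4h)$ for all $t\le T$. In that case $\Vc_t(he_2)\le h+\frac14+h\rho\le\tau$ for small $\delta$, so by induction $he_2$ is played in every round $t<T$. If $W_T$ also lies in the event in~\eqref{eq:tail}, then $\Vc_T(e_2)<0$, and the algorithm plays $e_2$, whose cost is $1>\tau$. This happens with probability $\delta^{3/4+o(1)}$.

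\end{document}
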